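\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\newcommand{\rmeas}{r_{\mathrm{meas}}}
\newcommand{\hct}{\textsc{HexCoverTour}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Sharp Necessary Conditions for Accurate Estimation of Squared-Exponential Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a point can lie from every sample while a planar Gaussian field with squared-exponential covariance is still estimated there to a given accuracy. For $n$ locations, each measured any number of times, the answer is exact: in units of the length scale, its square is a quantile of the Gamma distribution with shape $n$. For $N\to\infty$ measurements, with the tolerance and a positive noise level fixed, it is $\pi^{-1}\sqrt{2\log N}$ plus an explicit constant plus $o(1)$. These radii repair a necessary condition disproved by Dutta, Wilde, Tokekar and Smith, and replace the effective range that they assumed instead. We also show that for the exact covariance and fixed parameters, their tours can be longer than the best tour with $N$ measurements by a factor of order $\sqrt{\log N}$.
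\end{abstract}

\section{Introduction}
A robot that surveys soil or water measures at a limited number of places and infers the rest from spatial correlation. To certify that a survey is accurate, it is enough to have a sample near every point. To certify that it is also economical, one needs a converse that says how large a region an accurate survey can skip.

Consider a Gaussian field with squared-exponential covariance and length scale $L$, whose estimation error must be at most a fraction $\delta$ of the prior variance. Suryan and Tokekar \cite{suryan} stated that every point needs a sample within distance $L\sqrt{-\log(1-\delta)}$. Dutta et al.\ \cite{dutta} refuted this with four samples and remarked that more samples would violate it by more. They then \emph{assumed} that points farther apart than $r_{\max}=\sqrt6L$ are uncorrelated. Their lower bounds for sample placement and for shortest tours both rest on this assumption.

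We find the true necessary condition. If the samples occupy $n$ locations, all at distance at least $R$ from a point, then the relative error at that point is at least
\[
e^{-R^2/L^2}\sum_{k\ge n}\frac{(R^2/L^2)^k}{k!}.
\]
This Poisson tail is the best possible bound when measurements may be repeated, and its case $n=1$ gives the radius of \cite{suryan}. If we instead count all $N$ noisy measurements, then with the other parameters fixed, the largest possible hole in an accurate survey has radius
\[
\frac{L}{\pi}\sqrt{2\log N}+L\sqrt{-\tfrac12\log(1-\delta)}+o(1).
\]
Thus the radius of \cite{suryan}, divided by $\sqrt2$, reappears as the constant term.

\emph{Related Work:}
Jakkala et al.\ \cite{jakkala} extend the planners of \cite{suryan,dutta} to non-stationary fields and non-convex regions. Their guarantees concern a covering problem in which each point is served by one sample, so they do not address what distant samples achieve jointly.

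It is known that the noise-free error can tend to zero at the center of a ball containing no samples \cite{vazquez,yarotsky}; see also \cite{karvonen}. The closest quantitative result is due to Yarotsky \cite[Thm.~2]{yarotsky}. For a large number $n$ of points in a fixed interval, it determines the noise-free error up to a factor $e^{3n}$. Cai et al.\ \cite{cai} give a lower bound in any dimension, but it involves the norm of the kriging weights, which is unbounded for clustered samples. Our bound uses only distances, holds for every $n$, and loses no factor.

Extrapolation of entire functions from noisy data is studied in \cite{ibragimov,batenkov}, for prescribed observation schemes. Our samples may be placed anywhere around the test point. For bandlimited fields, Gr\"ochenig et al.\ \cite{gruv} show that sampling paths can be arbitrarily sparse unless stability is prescribed. The measurement budget plays a similar role for our tours.

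Our treatment of noise uses three classical tools. These are Wiener's causal factorization \cite{wiener}, Maurey's random sampling argument \cite{pisier}, and the rounding of a zero density in Beurling--Malliavin theory \cite[Ch.~X]{koosis}, which Glass \cite{glass} used in a similar way in control theory.

\emph{Contributions:}
First, we give the exact necessary condition for $n$ locations (Theorem~\ref{thm:loc}). Second, we give the necessary condition for $N$ noisy measurements up to an additive $o(1)$ (Theorem~\ref{thm:meas}). Third, we derive consequences for tours without assuming an effective range. For fixed parameters, the algorithm \hct\ of \cite{dutta} has a worst-case factor of order $\sqrt{\log N}$ against tours with $N$ measurements, up to an additive term and under the conditions on the environment in \cite{dutta} (Theorem~\ref{thm:tour}). The number of straight transects has a lower bound that does not depend on $N$ (Theorem~\ref{thm:lines}).

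\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed disk, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_1$ for the $L^1$ norm.

\subsection{Coverings \& Tours}
\begin{definition}[$r$-covering]
A set $S$ is an $r$-covering of $D$ if $\dist(x,S)\le r$ for all $x\in D$.
\end{definition}
A tour $T$ is a closed polygonal path, and measurements are taken at its vertices. Appending a segment of length $l$ to a path adds at most $2rl$ to the area of its $r$-neighborhood. So if the vertices of $T$ are an $r$-covering of $D$, then
\begin{equation}\label{eq:sausage}
\area(D)\le 2r\len(T)+\pi r^2.
\end{equation}

\subsection{The Paley--Wiener Theorems}\label{sec:pw}
Let $\hat h(\omega)=\int h(y)e^{i\omega\cdot y}dy$. We use two standard facts.

First, $h\in L^2(\R)$ vanishes on the negative axis if and only if $\hat h$ lies in the Hardy space $H^2$ of the upper half-plane. This space is closed under multiplication by bounded analytic functions, and each $G\in H^2$ satisfies the Schwarz formula $G(z)=\frac1{\pi i}\int\frac{\re G(t)}{t-z}dt$ \cite[Ch.~11]{duren}.

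Second, let $G$ be entire on $\mathbb C^2$, bounded and integrable on $\R^2$, with $|G(\zeta)|\le Ce^{r|\zeta|}$. Then $G$ is the transform of a continuous function supported in $B(0,r)$. This follows from \cite[Thm.~7.3.1]{hormander}, since the Phragm\'en--Lindel\"of principle on complex lines improves the bound to $C'e^{r|\im\zeta|}$.

\section{Problem Formulation}
Let $Z$ be a centered Gaussian field on $\R^2$ with covariance $\sigma_0^2e^{-|x-y|^2/2L^2}$. We do not truncate this covariance. Each measurement has independent Gaussian noise of variance $\sigma^2>0$. A measurement set $S=\{x_i\}$ is finite and may contain repeated locations, as in \cite{suryan}, and $|S|$ counts measurements. The estimation error at $x$ is
\begin{equation}\label{eq:error}
f_x(S)=\min_c\ \mathbb E\Big(Z(x)-\sum_ic_iZ(x_i)\Big)^2+\sigma^2\sum_ic_i^2 .
\end{equation}
It does not increase when measurements are added. It is also jointly continuous in $x$ and the $x_i$. Repeated measurements can therefore be approximated by single ones at distinct nearby points, which is the convention of \cite{dutta}.

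Fix a tolerance $\Delta=\delta\sigma_0^2$ with $0<\delta<1$. An \emph{environment} is a compact convex set $D\subset\R^2$ with non-empty interior. A set $S\subset D$ is \emph{feasible} if $f_x(S)\le\Delta$ for all $x\in D$.

\begin{problem}[Location Budget]
Find the supremum $\rloc(n)$ of $\dist(x,S)$ over all $S\subset\R^2$ that have at most $n$ distinct locations and satisfy $f_x(S)\le\Delta$.
\end{problem}

\begin{problem}[Measurement Budget]
Find the least $r=\rmeas(N)$ such that, in every environment, every feasible $S$ with $|S|\le N$ is an $r$-covering.
\end{problem}

The first problem asks for the correct form of \cite[Lemma~1]{suryan}. The second asks for the form that \cite[Lemma~5]{dutta} takes without the effective range.

In all lemmas and proofs we rescale so that $L=\sigma_0=1$. Let $\psi(y)=\sqrt{2/\pi}\,e^{-|y|^2}$ and $\psi_x=\psi(\cdot-x)$. Since $\langle\psi_x,\psi_y\rangle=e^{-|x-y|^2/2}$, we have
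\begin{equation}\label{eq:psi}
f_x(S)=\min_c\ \Big\|\psi_x-\sum_ic_i\psi_{x_i}\Big\|^2+\sigma^2\sum_ic_i^2 .
\end{equation}
Also $\|\psi_x-\psi_y\|\le|x-y|$, so $\sqrt{f_x(S)}$ is $1$-Lipschitz in $x$.

\section{Solution Approach}
We solve the two problems in Sections~\ref{sec:loc} and~\ref{sec:meas}, and turn to tours in Section~\ref{sec:tours}.

\subsection{An Exact Necessary Condition}\label{sec:loc}
The idea is to vary the length scale. We show that the increase in error caused by deleting a location is controlled by the derivative of the error with respect to $1/L^2$. The same step can delete a whole line of samples.

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean one, and let
\[
G_n(q):=\mathbb P(\xi_1+\dots+\xi_n\le q)=e^{-q}\sum_{k\ge n}\frac{q^k}{k!}.
\]

\begin{lem}[Lower Bound on the Error]\label{lem:poisson}
Let $S\subset A_1\cup\dots\cup A_n$, where each $A_j$ is a point or a line at distance $\rho_j>0$ from $x$. Then
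\[
f_x(S)\ge\mathbb P\Big(\sum_{j=1}^n\frac{\xi_j}{\rho_j^2}\le1\Big).
\]
\end{lem}
\begin{proof}
Take $x=x_0=0$ and let $x_1,\dots,x_m$ be the distinct locations of $S$. For $\tau>0$, consider the matrix $K_{ij}=e^{\tau x_i\cdot x_j}$, $0\le i,j\le m$. It is a diagonal rescaling of a Gaussian kernel matrix, so it is positive definite. Define
\[
F_S(\tau):=\min\{c^\top Kc:\ c_0=1\}=1/(K^{-1})_{00}.
\]
Dropping the noise in \eqref{eq:error} and absorbing the factors $-e^{-|x_i|^2/2}$ into the weights gives $f_0(S)\ge F_S(1)$. The minimizer $c$ satisfies
\begin{equation}\label{eq:normal}
(Kc)_i=0\quad\text{for }i\ge1,
\end{equation}
and differentiation gives $F_S'(\tau)=\sum_{i,j}c_ic_j(x_i\cdot x_j)K_{ij}$.

Let $\rho_nu$, with $|u|=1$, be the point of $A_n$ nearest to $0$. Put $\theta_i=u\cdot x_i/\rho_n$ and $b_i=\theta_ic_i$. Expand $x_i\cdot x_j$ in an orthonormal basis containing $u$. Each coordinate contributes a non-negative term to $F_S'$, so
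\[
F_S'(\tau)\ge\rho_n^2\,b^\top Kb .
\]
We have $\theta_0=0$, and $\theta_i=1$ whenever $x_i\in A_n$. Hence $c-b$ is an admissible vector for $\tilde S=S\setminus A_n$. Moreover $b^\top Kc=0$, by \eqref{eq:normal} and $b_0=0$. Therefore
\[
F_{\tilde S}\le(c-b)^\top K(c-b)=F_S+b^\top Kb\le F_S+\rho_n^{-2}F_S'.
\]
Multiply by $\rho_n^2e^{\rho_n^2\tau}$, integrate over $[\epsilon,\tau]$, use $F_S(\epsilon)\ge0$, and let $\epsilon\to0$. This gives
\[
F_S(\tau)\ge\int_0^\tau\rho_n^2e^{-\rho_n^2(\tau-t)}F_{\tilde S}(t)\,dt .
\]
The right side is the convolution of $F_{\tilde S}$ with the density of $\xi_n/\rho_n^2$. Since $F_\emptyset=1$, induction on $n$ gives $F_S(\tau)\ge\mathbb P(\sum_j\xi_j/\rho_j^2\le\tau)$. Now set $\tau=1$.
\end{proof}

The proof applies unchanged in any dimension, with affine subspaces $A_j$. When the distances are equal, the bound is approached by locations that merge along a ray from $x$.

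\begin{lem}[Merging Locations]\label{lem:merge}
For all $R,\epsilon>0$ there is a set $S$ with $n$ distinct locations such that $\dist(x,S)=R$ and $f_x(S)\le G_n(R^2)+\epsilon$.
\end{lem}
\begin{proof}
Take $x=0$. The process $Y(t)=e^{t^2/2}Z(R+t,0)$ has covariance $e^{tt'}$, so $Y(t)=\sum_kg_kt^k/\sqrt{k!}$ with independent standard normal $g_k$. As $\eta\downarrow0$, the divided difference of $Y$ at $0,\eta,\dots,k\eta$ tends in mean square to $g_k/\sqrt{k!}$. Linear combinations of the field values at $(R+j\eta,0)$, $0\le j<n$, therefore approximate
\[
e^{-R^2/2}\sum_{k<n}g_k(-R)^k/\sqrt{k!}.
\]
This differs from $Z(0)=e^{-R^2/2}Y(-R)$ by a variable of variance $G_n(R^2)$. Fix a small $\eta$, and then repeat each measurement until the noise term in \eqref{eq:error} is small.
\end{proof}

\begin{thm}\label{thm:loc}
For every $n\ge1$ and $0<\delta<1$,
\[
\rloc(n)=L\sqrt{G_n^{-1}(\delta)}.
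\]
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:poisson} and~\ref{lem:merge}, the infimum of the error over sets with at most $n$ locations and $\dist(x,S)=R$ is $G_n(R^2)$. The function $G_n$ is continuous and strictly increasing.
\end{proof}

For $n=1$ this is $L\sqrt{-\log(1-\delta)}$. For fixed $\delta$, the central limit theorem gives $\rloc(n)=L(\sqrt n+O(1))$. The argument in \cite{suryan} supposed that it is best to move all samples to the nearest location. Theorem~\ref{thm:loc} shows that this is true in a limiting sense. What that argument misses is that merging locations also reveal derivatives.

\subsection{A Necessary Condition for Noisy Measurements}\label{sec:meas}
Lemma~\ref{lem:merge} needs many repetitions, so we now count measurements. The spectral density of the field is proportional to $e^{-|\omega|^2/2}$, which falls to $1/N$ at frequency $\Omega=\sqrt{2\log N}$. Both of our bounds come from one analytic function attached to this cutoff.

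For $\Omega\ge2$, let $\kappa=\Omega/\pi$ and $w(t)=\frac14\min(t^2,\Omega^2)$. For $\im z>0$, define
\begin{align*}
\Lambda(z)&:=\int_{-\Omega}^{\Omega}\frac{dt}{z-t}=\log\frac{z+\Omega}{z-\Omega},\\
V(z)&:=-\frac{i}{2\pi}\int_0^z\zeta\Lambda(\zeta)\,d\zeta .
\end{align*}
The singularities of $\Lambda$ are logarithmic, so $V$ extends continuously to the real axis. Finally, let
\[
\ell(t):=\log\Big|\frac{t+\Omega}{t-\Omega}\Big|,\qquad \nu(t):=\frac1{2\pi^2}\int_0^tu\,\ell(u)\,du .
\]
The function $\nu$ is odd and strictly increasing.

\begin{lem}[Properties of $V$]\label{lem:V}
Let $t\in\R$ and $\im z\ge0$.
\begin{itemize}
\item[(a)] $V(t)=-w(t)-i\pi\nu(t)$. The function $W(z):=V(z)+i\kappa z$ is bounded, and $-\Omega^2/4\le\re W\le0$.
\item[(b)] $V(z)=-z^2/4+O(|z|^3/\Omega)$ for $|z|\le\Omega/2$, with an absolute constant.
\item[(c)] $|V(t+iv)-V(t)|\le1$ for $0<v\le(1+|t|)^{-3}$.
\item[(d)] $\re V(z)=\int_0^\infty\log|1-z^2/u^2|\,d\nu(u)$ for $\im z>0$.
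\end{itemize}
\end{lem}
\begin{proof}
(a) The boundary value of $\Lambda$ is $\ell(t)-i\pi\mathbf 1_{|t|<\Omega}$, which gives the formula for $V(t)$. At infinity $z\Lambda(z)=2\Omega+O(|z|^{-2})$, so $W$ is bounded. On the real axis $\re W=-w$, and the maximum principle gives the two bounds.

(b) In this range $\Lambda(z)=-i\pi+O(|z|/\Omega)$.

(c) The distances from $t+iv$ to $\pm\Omega$ are at least $v$ and differ by at most $2|t|$. Hence
\[
|\re\Lambda(t+iv)|\le\log(1+2|t|/v)\le\sqrt{2|t|/v}.
\]
Also $|\im\Lambda|\le\pi$. Integrating along the vertical segment bounds the difference by
\[
\frac{1+|t|}{2\pi}\big(\pi v+2\sqrt{2|t|v}\big)\le\frac{\pi+2\sqrt2}{2\pi}<1.
\]

(d) Since $\ell$ is odd, the derivative of $\int_0^\infty\log(1-z^2/u^2)\,d\nu(u)$ is
\[
\frac z{2\pi^2}\int_\R\frac{\ell(u)}{z-u}\,du=-\frac{iz}{2\pi}\Lambda(z)=V'(z).
\]
Here we used the Schwarz formula for $\Lambda$, which lies in $H^2$ as the Cauchy transform of an $L^2$ function. Both the integral and $V$ tend to $0$ as $z\to0$ along the imaginary axis, so they are equal.
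\end{proof}

By (d), $e^V$ behaves like a product whose zeros are spread out according to $\nu$. Rounding $\nu$ down to integers turns it into an entire function. Estimate \eqref{eq:round} below is the standard bound on the rounding error \cite[Ch.~X]{koosis}, and we include its proof.

\begin{lem}[Multiplier]\label{lem:mult}
Define $\lambda_k$ by $\nu(\lambda_k)=k$, and let $M(z)=\prod_{k\ge1}(1-z^2/\lambda_k^2)$. Then
\begin{itemize}
\item[(a)] $M(iv)\le e^{\kappa v}$ for $v\ge0$;
\item[(b)] $|M(t)|\le e\,(1+|t|)^4e^{-w(t)}$ for $t\in\R$;
\item[(c)] $M(t)\to e^{-t^2/4}$ for each fixed $t$ as $\Omega\to\infty$.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:V}(a), $\nu$ grows linearly, so the product converges. Let $z=t+iv$ with $v>0$, and let $\chi(u)=\log|1-z^2/u^2|$. Lemma~\ref{lem:V}(d) and integration by parts give
\begin{equation}\label{eq:parts}
\log|M(z)|-\re V(z)=\int_0^\infty\big(\nu-\lfloor\nu\rfloor\big)\chi'\,du .
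\end{equation}
The boundary terms vanish because $\nu(u)=O(u^3)$ at $0$ and $\chi\to0$ at infinity.

If $|t|\le v$, then $\re z^2\le0$ and $\chi$ is decreasing. Otherwise $e^\chi$ decreases to its minimum $2|t|v/(t^2+v^2)\ge v/|t|$ and then increases to $1$. Keeping only the positive part of $\chi'$ in \eqref{eq:parts}, we get
\begin{equation}\label{eq:round}
|M(t+iv)|\le\max(1,|t|/v)\,e^{\re V(t+iv)}.
\end{equation}
Taking $t=0$ and using $\re W\le0$ gives (a). Since the $\lambda_k$ are real, $|M(t)|\le|M(t+iv)|$. Taking $v=(1+|t|)^{-3}$ and using Lemma~\ref{lem:V}(c) gives (b).

For (c), fix $z=iv$. By Lemma~\ref{lem:V}(b), $\nu-\lfloor\nu\rfloor$ tends to $0$ pointwise and is at most $\min(1,Cu^3)$ for an absolute constant $C$. Since $|\chi'(u)|=2v^2/(u^3+uv^2)$, dominated convergence in \eqref{eq:parts} gives $M(iv)\to e^{v^2/4}$. As $|M(z)|\le M(i|z|)$, Vitali's theorem gives $M(z)\to e^{-z^2/4}$ for all $z$.
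\end{proof}

Let $a_*=\sqrt{-\frac12\log(1-\delta)}$. This constant enters through
\begin{equation}\label{eq:mass}
\int_{B(0,a)}\psi^2=1-e^{-2a^2},
\end{equation}
which equals $\delta$ at $a=a_*$. We use $M$ to build a perturbation of the field that is significant at $x$ and nearly invisible to distant samples.

\begin{lem}[Upper Bound on the Radius]\label{lem:upper}
Fix $a>a_*$. For all large $N$, if $|S|\le N$ and $\dist(x,S)\ge\pi^{-1}\sqrt{2\log N}+a$, then $f_x(S)>\delta$.
\end{lem}
\begin{proof}
Take $x=0$ and $\Omega=\sqrt{2\log N}$. By \eqref{eq:mass}, there is a smooth real $h$ supported in $B(0,a)$ with $\langle h,\psi\rangle^2>\delta\|h\|^2$. Define the real function $h_\Omega$ by
\[
\hat h_\Omega(\omega)=e^{|\omega|^2/4}M(|\omega|)\,\hat h(\omega)\,\mathbf 1_{|\omega|\le\Omega}.
\]
Since $\hat h$ decays faster than any power, Lemma~\ref{lem:mult}(b),(c) and dominated convergence give $h_\Omega\to h$ in $L^2$.

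Let $g=\psi*h_\Omega$. Then $\hat g=G\,\mathbf 1_{|\omega|\le\Omega}$, where
\[
G(\zeta)=\sqrt{2\pi}\;\hat h(\zeta)\prod_{k\ge1}\Big(1-\frac{\zeta_1^2+\zeta_2^2}{\lambda_k^2}\Big).
\]
By Lemma~\ref{lem:mult}(a), $|G(\zeta)|\le Ce^{(\kappa+a)|\zeta|}$ on $\mathbb C^2$. By Lemma~\ref{lem:mult}(b), $G$ is bounded and integrable on $\R^2$. So its inverse transform vanishes for $|y|\ge\kappa+a$ (Section~\ref{sec:pw}). Uniformly for such $y$,
\begin{align*}
|g(y)|&\le\int_{|\omega|>\Omega}|G|\\
&\le e\sqrt{2\pi}\,e^{-\Omega^2/4}\int_{|\omega|>\Omega}(1+|\omega|)^4|\hat h|=o(N^{-1/2}).
\end{align*}
For any weights $c$ we have
\[
g(0)=\Big\langle h_\Omega,\psi-\sum_ic_i\psi_{x_i}\Big\rangle+\sum_ic_ig(x_i).
\]
The Cauchy--Schwarz inequality and \eqref{eq:psi} now give
\[
f_0(S)\ge\frac{g(0)^2}{\|h_\Omega\|^2+\sigma^{-2}\sum_ig(x_i)^2}=\frac{\langle h,\psi\rangle^2}{\|h\|^2}+o(1),
\]
uniformly in $S$. The limit exceeds $\delta$.
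\end{proof}

For the matching construction, we show that a target function can be reproduced by weights that stay a distance $\kappa$ behind it.

\begin{lem}[Prediction at a Distance]\label{lem:reach}
Fix $a,\epsilon>0$ and a real $H\in L^2(\R^2)$. Let $p(y)$ denote either $y_1$ or $|y|$, and suppose that $H=0$ on $\{p<a\}$. For all large $\Omega$ there is a real function $\mu$, supported in $B(0,2\Omega^6)\cap\{p\ge a+\kappa\}$, such that
\[
\|\mu\|_1\le\Omega^2e^{\Omega^2/4},\qquad\|\psi*\mu-H\|\le\epsilon .
\]
\end{lem}
\begin{proof}
We begin in one dimension. Let $\gamma(t)=\pi^{-1/2}e^{-t^2}$, so that $\hat\gamma(\omega)=e^{-\omega^2/4}$. Fix a real $h\in L^2(0,\infty)$. By Lemma~\ref{lem:V}(a) and Section~\ref{sec:pw}, $e^{-W}\hat h$ is the transform of a function $m_0$ supported in $[0,\infty)$ with $\|m_0\|\le e^{\Omega^2/4}\|h\|$. It is real because $W(-t)=\overline{W(t)}$. Put $\eta=(1+\Omega)^{-3}$ and
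\[
m(t)=e^{-\eta(t-\kappa)}m_0(t-\kappa).
\]
Then $m$ is supported in $[\kappa,\infty)$, and the transform of $\gamma*m$ is
\[
e^{\kappa\eta-\omega^2/4-V(\omega+i\eta)}\;\hat h(\omega+i\eta).
\]
The first factor tends to $1$ pointwise by Lemma~\ref{lem:V}(b). Its modulus is at most $e^2$ for $|\omega|\le\Omega$ by Lemma~\ref{lem:V}(c), and at most $1$ elsewhere because $\re W\ge-\Omega^2/4$. The second factor tends to $\hat h$ in $L^2$. Hence $\gamma*m\to h$ in $L^2$.

By Cauchy--Schwarz,
\[
\|m\|_1\le(2\eta)^{-1/2}\|m_0\|=O(\Omega^{3/2}e^{\Omega^2/4}).
\]
The part of $m$ beyond $\kappa+\Omega^6$ obeys the same bound multiplied by $e^{-\eta\Omega^6}$. It therefore tends to $0$ in $L^1$, and we discard it.

Now let $p(y)=y_1$. Since $\hat\gamma$ has no zeros, the functions $\gamma*\varphi$, with $\varphi$ continuous and compactly supported, are dense in $L^2(\R)$. So $H$ is within $\epsilon/2$ of a finite sum of products $h(y_1-a)\,(\gamma*\varphi)(y_2)$, chosen independently of $\Omega$. Since $\psi(y)=\sqrt{2\pi}\,\gamma(y_1)\gamma(y_2)$, we can take $\mu$ to be the corresponding sum of the terms $(2\pi)^{-1/2}m(y_1-a)\varphi(y_2)$.

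Finally, let $p(y)=|y|$. The exterior of $B(0,a)$ is a countable union of half-planes bounded by tangent lines. So $H$ is within $\epsilon/2$ of a finite sum of functions, each supported in one of these half-planes. Apply the previous case to each term after a rotation. The total $L^1$ norm is still $O(\Omega^{3/2}e^{\Omega^2/4})$.
\end{proof}

\begin{lem}[Lower Bound on the Radius]\label{lem:lower}
Fix $0<a<a_*$. For all large $\Omega$, the environment $D=B(0,\Omega^7)$ has a feasible set $S$ of $O(\Omega^{18}e^{\Omega^2/2})$ distinct points, each measured once, with $\dist(0,S)\ge\kappa+a$.
\end{lem}
\begin{proof}
Let $\beta=(1-e^{-2a^2})^{1/2}$, and choose $\epsilon>0$ with $\beta+3\epsilon\le\sqrt\delta$. Let $A=\{y\in D:|y|\ge\kappa+a\}$. The grid $X=D\cap\frac\epsilon2\mathbb Z^2$ is an $\epsilon$-covering of $D$ with $O(\Omega^{14})$ points. We claim that each $x\in X$ has a real function $\mu$, supported in $A$, with
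\[
\|\mu\|_1\le\Omega^2e^{\Omega^2/4},\qquad\|\psi_x-\psi*\mu\|\le\beta+\epsilon .
\]
Choose $b>0$ with $\|\psi_{(b,0)}\mathbf 1_{y_1<a}\|\le\beta$. There are three cases.
\begin{itemize}
\item If $|x|\le b$, apply Lemma~\ref{lem:reach} to $H=\psi_x\mathbf 1_{|y|\ge a}$. We have $\|\psi_x-H\|\le\beta$ by \eqref{eq:mass}, because $\psi$ is radially decreasing. These $x$ form a finite set that does not depend on $\Omega$.
\item If $b<|x|<\kappa+a$, apply Lemma~\ref{lem:reach} to the single function $H=\psi_{(b,0)}\mathbf 1_{y_1\ge a}$. Translate the result by $(|x|-b,0)$, and then rotate $(|x|,0)$ to $x$. The support stays in $A$.
\item If $x\in A$, take a probability density on $A\cap B(x,\epsilon)$.
\end{itemize}

Given $\mu$, draw $J$ independent points $x_i$ with density $|\mu|/\|\mu\|_1$, and set $c_i=\|\mu\|_1\operatorname{sign}(\mu(x_i))/J$. The points are almost surely distinct. The sum $\sum_ic_i\psi_{x_i}$ has mean $\psi*\mu$ and variance at most $\|\mu\|_1^2/J$. Hence the objective in \eqref{eq:psi} has expectation at most
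\[
(\beta+\epsilon)^2+(1+\sigma^2)\|\mu\|_1^2/J .
\]
With $J=O(\Omega^4e^{\Omega^2/2})$, some outcome has error at most $(\beta+2\epsilon)^2$ at $x$. Let $S$ be the union of these outcomes over $x\in X$. By the Lipschitz property, the error is at most $(\beta+3\epsilon)^2\le\delta$ throughout $D$.
\end{proof}

\begin{thm}\label{thm:meas}
Fix $L,\sigma_0,\sigma>0$ and $0<\delta<1$. As $N\to\infty$,
\[
\rmeas(N)=\frac L\pi\sqrt{2\log N}+L\sqrt{-\tfrac12\log(1-\delta)}+o(1).
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:upper} with $a\downarrow a_*$ gives the upper bound. For the lower bound, use Lemma~\ref{lem:lower} with $\Omega^2=2\log N-20\log\log N$. Then $|S|=O(N/\log N)$ and $\Omega=\sqrt{2\log N}-o(1)$. Let $a\uparrow a_*$.
\end{proof}

Lemma~\ref{lem:upper} uses accuracy at one point only. Asking for accuracy in the whole environment therefore changes the largest possible radius by just $o(1)$.

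\subsection{Consequences for Tours}\label{sec:tours}
\hct\ \cite{dutta} visits an $r_{\min}$-covering of $D$, where $r_{\min}$ is the distance within which one measurement meets the tolerance. This requires $\Delta>\sigma_0^2\sigma^2/(\sigma_0^2+\sigma^2)$. Suppose that its hexagonal tiling covers $D$ and that $D$ contains a disk of radius $\sqrt3r_{\min}$. Then by \cite[Lemmas~4 and~7]{dutta}, its tour satisfies
\begin{equation}\label{eq:hex}
\len(T_{\rm HC})\le15.6\,\frac{\area(D)}{\pi r_{\min}}.
\end{equation}
Under the effective range, this leads in \cite{dutta} to a factor of order $r_{\max}/r_{\min}$. We show that $\rmeas(N)$ can take the place of $r_{\max}$, and that no quantity of smaller order can. The second claim needs a short tour with large holes everywhere. We use a product of Cantor sets, which is cheap to visit and has moderate interpolation weights.

\begin{lem}[Short Tours]\label{lem:cantor}
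For all large $N$, some square $D$ with $\area(D)\ge\sqrt N$ has a feasible tour $T$ with at most $N$ measurements and $\len(T)\le1000\area(D)/\sqrt{\log N}$.
\end{lem}
\begin{proof}
Let $k=2^j$ be the largest power of two with $e^{14k}\le\sqrt N$. Let $R=\sqrt k/5\ge\sqrt{\log N}/38$, and
\[
C_j=\Big\{\sum_{i=1}^j4b_i5^{-i}:\ b_i\in\{0,1\}\Big\}\subset[0,1].
\]
For each point of $C_j$, exactly $2^{j-i}$ others first differ from it in digit $i$, and they are at distance at least $5^{-i}$. The product of its distances to the others is thus at least $25^{-k}$. So the Lagrange basis polynomials for the nodes $RC_j$ are bounded by $25^k$ on $[0,R]$.

Estimate $Z$ on $[0,R]^2$ by tensor-product interpolation at $RC_j\times RC_j$. We bound the noise-free error as in \cite[Lemma~1]{yarotsky}. It equals the mean square error of interpolating $e^{i\omega\cdot y}$, where $\omega$ is standard normal in $\R^2$. In one coordinate, the interpolation error is at most $(R|\omega_1|)^k/k!$. Since $\mathbb E\,\omega_1^{2k}\le2^kk!$, its root mean square is at most $(2eR^2/k)^{k/2}\le2^{-k}$. By independence of the coordinates, the root mean square error of the product is at most $3\cdot2^{-k}$.

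Take $\lceil e^{13k}\rceil$ measurements at each node. The noise adds at most $\sigma^2k^225^{4k}e^{-13k}$ to the error, and this tends to $0$. So for large $N$, at most $e^{14k}$ measurements give error below $\delta/2$ on $[0,R]^2$.

The set $C_j^2$ consists of four copies of $\frac15C_{j-1}^2$, which can be joined by three edges of length $\frac45$. By induction, it has a spanning tree of length at most $12$. Let $D$ be a square made of $\lfloor N^{1/4}\rfloor^2$ copies of $[0,R]^2$, and join their trees at a further cost of at most $R$ per copy. Doubling the resulting tree gives a tour of length at most $26\area(D)/R$.
\end{proof}

\begin{thm}\label{thm:tour}
Fix $L,\sigma_0,\sigma,\Delta$ with $r_{\min}>0$. Let $N$ be large and $r=\rmeas(N)$.
\begin{itemize}
\item[(a)] If $D$ satisfies the conditions for \eqref{eq:hex}, then for every feasible tour $T$ with at most $N$ measurements,
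\[
\len(T_{\rm HC})\le10\frac{r}{r_{\min}}\len(T)+16\frac{r^2}{r_{\min}}.
\]
\item[(b)] There are a square and a feasible tour $T$ in it, with at most $N$ measurements, such that every tour $T'$ through an $r_{\min}$-covering of the square satisfies
\[
\len(T')\ge c\frac{r}{r_{\min}}\len(T)+16\frac{r^2}{r_{\min}}.
\]
Here $c>0$ is an absolute constant.
\end{itemize}
\end{thm}
\begin{proof}
For (a), the vertices of $T$ are an $r$-covering, so we can substitute \eqref{eq:sausage} into \eqref{eq:hex}. For (b), take $D$ and $T$ from Lemma~\ref{lem:cantor}. By \eqref{eq:sausage}, $\len(T')\ge(1-o(1))\area(D)/(2r_{\min})$. By Theorem~\ref{thm:meas}, $r\len(T)\le500\area(D)$ and $r^2=o(\area(D))$.
\end{proof}

So for the exact covariance, no algorithm that visits an $r_{\min}$-covering has an approximation ratio independent of the environment. This does not contradict \cite{dutta}, whose guarantee assumes the effective range.

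Extra measurements can save travel, but they cannot save more than a constant factor in the number of straight transects. The next bound resembles Bang's plank theorem \cite{bang}. Let $\wid(D)$ be the least width of a strip containing $D$.

\begin{thm}\label{thm:lines}
If a feasible set of any size lies on $n$ lines, then $n\ge(1-\delta)\wid(D)/(8L)$.
\end{thm}
\begin{proof}
Let $\rho_j(x)$ be the distance from $x$ to the $j$th line. For $x\in D$ off the lines, Lemma~\ref{lem:poisson} and Markov's inequality give
\[
1-\delta\le\mathbb P\Big(\sum_j\frac{\xi_j}{\rho_j(x)^2}>1\Big)\le\sum_j\min\big(1,\rho_j(x)^{-2}\big).
\]
Since $\int_\R\min(1,t^{-2})\,dt=4$, integrating over $D$ gives $(1-\delta)\area(D)\le4n\diam(D)$. By convexity, $D$ contains two triangles on opposite sides of a diameter whose heights sum to at least $\wid(D)$. Hence $\area(D)\ge\frac12\diam(D)\wid(D)$.
\end{proof}

For a rectangle, $\lceil\wid(D)/\rloc(1)\rceil$ evenly spaced parallel lines with enough measurements are feasible. For fixed $\delta$, this lawn-mower pattern therefore uses the fewest lines up to a constant factor.

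\section{Numerical Examples}
The table evaluates $\rloc(n)/L$ from Theorem~\ref{thm:loc} at the three tolerances used in the simulations of \cite{dutta}.
\begin{center}
\begin{tabular}{c|cccccc}
$n$ & 1 & 2 & 4 & 8 & 9 & 10\\\hline
$\delta=0.3$ & 0.60 & 1.05 & 1.66 & 2.51 & 2.69 & 2.85\\
$\delta=0.2$ & 0.47 & 0.91 & 1.52 & 2.36 & 2.54 & 2.70\\
$\delta=0.1$ & 0.32 & 0.73 & 1.32 & 2.16 & 2.33 & 2.49
\end{tabular}
\end{center}
The effective range is $\sqrt6L\approx2.45L$, and $G_n(6)\approx0.394$, $0.256$, $0.153$, $0.084$ for $n=7,8,9,10$. With repeated measurements, the three tolerances can thus be met at a point using only $8$, $9$ and $10$ locations beyond the effective range, and no fewer. The counterexample of \cite{dutta} meets $\delta=0.5$ with four single measurements at distance $0.93L$. With repetition, the limit for four locations is $\rloc(4)\approx1.92L$.

\section{Conclusions \& Future Directions}
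We found the largest distance from which a squared-exponential field can be estimated accurately. The answer is exact for a budget on locations, and sharp up to $o(1)$ for a budget on noisy measurements. These results give lower bounds for tours that need no effective range.

Two questions remain. Theorem~\ref{thm:meas} is asymptotic, and an explicit error term would turn it into a certificate for a given survey. Also, \eqref{eq:sausage} and Lemma~\ref{lem:cantor} match only up to a constant factor, so the exact trade-off between tour length and measurements is still open.

\end{document}
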